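# A short proof that the criss-cross algorithm always converges quadratically

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criss-cross algorithm of Burke, Lewis and Overton computes the pseudospectral abscissa of a square matrix. They proved that it converges globally, and that the rate is quadratic when the rightmost points of the pseudospectrum satisfy a regularity condition. We give a short proof of both facts, for the algorithm in exact arithmetic, using only the three-lines theorem and elementary linear algebra and calculus. The proof needs no regularity condition, so it also confirms their conjecture that the rate is quadratic for every matrix.

*Keywords:* pseudospectrum; pseudospectral abscissa; criss-cross algorithm; quadratic convergence; three-lines theorem.

## 1. Introduction

The stability of the system $\dot z=Az$ is decided by the *spectral abscissa* $\alpha$, the largest real part of an eigenvalue of the $n$-by-$n$ complex matrix $A$. To allow for errors in $A$, one fixes $\epsilon>0$ and considers the *pseudospectrum*, formed by the eigenvalues of all complex matrices within 2-norm distance $\epsilon$ of $A$. Its points $x+\mathrm{i}y$ are those where the function

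$$h(x,y)=\sigma_{\min}(A-(x+\mathrm{i}y)I)-\epsilon$$

is nonpositive, $\sigma_{\min}$ being the smallest singular value (Trefethen & Embree, 2005). The *pseudospectral abscissa* is

$$\alpha_\epsilon=\max\{x: h(x,y)\le 0\text{ for some real }y\}.$$

Burke, Lewis & Overton (2003a) introduced the criss-cross method for computing $\alpha_\epsilon$, adapting the midpoint iteration of Boyd & Balakrishnan (1990). Their Theorem 3.2 shows that the iterates increase to $\alpha_\epsilon$. Their Theorem 5.2 shows that the rate is quadratic if every rightmost point of the pseudospectrum is *regular*, meaning that the smallest singular value there is simple and its left and right singular vectors are not orthogonal. They conjectured that this hypothesis can be dropped. Their proof uses a path-connectedness result from Burke, Lewis & Overton (2003b), analytic perturbation theory for eigenvalues, real and complex implicit function theorems, and Puiseux series.

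The method has since been extended to the pseudospectral radius (Mengi & Overton, 2005) and to spectral value sets (Benner & Mitchell, 2019). The non-orthogonality half of regularity is now known to be automatic (Guglielmi & Overton, 2011, Lemma 2.6). More generally, rightmost points are never critical points of the resolvent norm (Gürbüzbalaban & Overton, 2012). Simplicity of the singular value is still assumed in the recent analysis for matrix polynomials by Mehrmann & Mengi (2024), which follows the original proof. For the one-variable iteration of Boyd & Balakrishnan, multiple singular values can be handled by Rellich's theorem (see Mitchell & Overton, 2021), but that theorem fails for two variables. We know of no earlier proof of the conjecture.

In this paper we prove global and quadratic convergence for every $A$ and every $\epsilon>0$, without differentiating any eigenvalue or singular value. Global convergence follows from a packing argument: a horizontal line, once searched, meets no later open cross-section of the pseudospectrum. For the rate, we read the shape of the boundary from the pole of a rational matrix function. The last step, a cancellation between the two ends of an interval, is the idea of Boyd & Balakrishnan, also used by Burke, Lewis and Overton. Here it needs only a Lipschitz estimate.

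## 2. Vertical lines and the pseudospectrum

The function $h$ has Lipschitz constant $1$ and satisfies

$$h(x,y)\ge |x+\mathrm{i}y|-\|A\|-\epsilon. \tag{2.1}$$

Its sign (positive, zero or negative) is that of the smallest eigenvalue $\lambda_{\min}$ of the Hermitian matrix

$$P(x,y)=(A-(x+\mathrm{i}y)I)^*(A-(x+\mathrm{i}y)I)-\epsilon^2I.$$

For fixed $x$, the polynomial $\det P(x,\cdot)$ is monic of degree $2n$, so $h(x,\cdot)$ has finitely many zeros. List them in order, once if $h(x,\cdot)$ changes sign there and twice otherwise. Since $h(x,y)>0$ for large $|y|$, the list has even length, say

$$l_1\le u_1\le\cdots\le l_m\le u_m. \tag{2.2}$$

Away from the zeros, $h(x,y)$ is negative exactly when an odd number of entries lie below $y$. Thus the set $\{y:h(x,y)<0\}$ is the union of the intervals $(l_j,u_j)$.

We also need the continuous function

$$\mu(x)=\min_{y\in\mathbf R}\sigma_{\min}(A-(x+\mathrm{i}y)I).$$

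It vanishes at $\alpha$, is positive on $(\alpha,\infty)$, and tends to infinity with $x$. Since $\alpha_\epsilon$ is the largest $x$ with $\mu(x)\le\epsilon$, we have $\mu(\alpha_\epsilon)=\epsilon$ and $\alpha_\epsilon>\alpha$.

Recall Hadamard's three-lines theorem (Rudin, 1987, Theorem 12.8). If $f$ is bounded and continuous on the strip $p\le\operatorname{Re}z\le q$ and holomorphic inside it, then $N(x)=\sup_y|f(x+\mathrm{i}y)|$ satisfies

$$N((1-t)p+tq)\le N(p)^{1-t}N(q)^t\qquad(0\le t\le1).$$

Applying it to a resolvent is a standard device. Part (b) below is the form in which we need the non-criticality of rightmost points, first proved by Gürbüzbalaban & Overton (2012).

**LEMMA 2.1 (growth).**

(a) The function $\mu$ is strictly increasing on $[\alpha,\infty)$.

(b) There is a number $a>0$ with $\mu(\alpha_\epsilon+a)^2>\epsilon^2+a^2$.

*Proof.* For unit vectors $v$ and $w$, the function $w^*(A-zI)^{-1}v$ is holomorphic and bounded on each strip $p\le \operatorname{Re}z\le q$ with $p>\alpha$. The supremum of its modulus over $v$, $w$ and the line $\operatorname{Re}z=x$ is $1/\mu(x)$. By the three-lines theorem, $\log\mu$ is therefore concave on $(\alpha,\infty)$. A concave function tending to $+\infty$ is strictly increasing, which gives (a).

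In particular, $c=\log\mu(\alpha_\epsilon+1)-\log\epsilon$ is positive. For $0<a\le1$, concavity gives

$$\mu(\alpha_\epsilon+a)^2\ge\epsilon^2e^{2ca}\ge\epsilon^2+2c\epsilon^2a,$$

so (b) holds for small $a$. □

## 3. The criss-cross method

The following is Algorithm 3.1 of Burke, Lewis & Overton (2003a). They find the required zeros from eigenvalues of Hamiltonian matrices. For the convergence theory it matters only that the zeros are found exactly.

**ALGORITHM 3.1 (criss-cross method).** Start from $x^1=\alpha$, and for $r=1,2,\ldots$ repeat these steps.

1. *Vertical search:* Form the list (2.2) for $x=x^r$, and let $y_j^r=(l_j+u_j)/2$ for each $j$.
2. *Horizontal searches:* For each $j$, find the largest zero of $h(\cdot,y_j^r)$.
3. *Update:* Let $x^{r+1}$ be the greatest of these zeros.

**THEOREM 3.2 (global convergence).** For every matrix $A$ and every $\epsilon>0$, the iterates $x^r$ are well defined, nondecreasing, and converge to $\alpha_\epsilon$. They increase strictly as long as they are below $\alpha_\epsilon$.

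*Proof.* Suppose $\alpha\le x^r\le\alpha_\epsilon$, as holds for $r=1$. By Lemma 2.1(a) we have $\mu(x^r)\le\epsilon$, so the list (2.2) is nonempty. Each midpoint satisfies $h(x^r,y_j^r)\le0$, while $h(x,y_j^r)>0$ for large $x$. Hence the horizontal searches succeed, and

$$x^{r+1}=\max\{x: h(x,y_j^r)\le0\text{ for some }j\}\in[x^r,\alpha_\epsilon]. \tag{3.1}$$

If $x^r<\alpha_\epsilon$, then $\mu(x^r)<\epsilon$, so some interval $(l_j,u_j)$ is nonempty. Then $h(x^r,y_j^r)<0$, and so $x^{r+1}>x^r$.

Now suppose the limit $x^\infty$ is less than $\alpha_\epsilon$, and let $\delta=\epsilon-\mu(x^\infty)>0$. For each $r$, the function $h(x^r,\cdot)$ takes a value at most $-\delta$. Since its Lipschitz constant is $1$, one of the intervals at iteration $r$ has length at least $2\delta$. Call its midpoint $y^r$, so that

$$h(x^r,y)<0\quad\text{whenever }|y-y^r|<\delta .$$

If $q<r$, then $x^r\ge x^{q+1}$, so (3.1) and continuity give $h(x^r,y^q)\ge0$. Therefore $|y^q-y^r|\ge\delta$ for all $q<r$. This is impossible, because the sequence $(y^r)$ is bounded by (2.1). □

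## 4. The pseudospectrum near a rightmost point

Subtracting a multiple of $I$ from $A$ translates the pseudospectrum and all the searches by the same amount. We may therefore assume from now on that the origin is a rightmost point:

$$\alpha_\epsilon=0,\qquad h(0,0)=0. \tag{4.1}$$

The next result describes the pseudospectrum near the origin, whatever the multiplicity of the smallest singular value. Its proof makes a coefficient positive definite by adding a multiple of a semidefinite matrix, the device behind Finsler's lemma (Finsler, 1937).

**LEMMA 4.1 (local shape).** Assume (4.1). There are an integer $k\ge1$, a number $\eta>0$ and a positive Lipschitz function $g$ on the rectangle $R=[0,\eta]\times[-\eta,\eta]$ such that

$$h(-s,y)\quad\text{and}\quad |y|-s^{1/k}g(s,y)$$

have the same sign for all $(s,y)\in R$.

*Proof.* Take $a$ from Lemma 2.1(b). The matrix $P(x,y)-x^2I$ is affine in $x$, so its value at $x=-s$ is determined by its values at $x=0$ and $x=a$:

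$$a\,[P(-s,y)-s^2I]=(a+s)P(0,y)-s\,[P(a,y)-a^2I].$$

Rearranging gives

$$\frac{a}{a+s}P(-s,y)=P(0,y)-sD(s,y),\qquad\text{where } D(s,y)=\frac{P(a,y)}{a+s}-aI.$$

The matrix $D(0,0)$ is positive definite, since $\lambda_{\min}(P(a,0))\ge\mu(a)^2-\epsilon^2>a^2$. So for small $\eta$ we have a Cholesky factorization $D=EE^*$ on $R$, with $E=E(s,y)$ smooth and invertible. Congruence preserves the sign of the smallest eigenvalue, so $h(-s,y)$ has the sign of

$$\lambda_{\min}\big(E^{-1}P(0,y)E^{-*}\big)-s. \tag{4.2}$$

By (4.1), the matrix $P(0,y)$ is positive semidefinite for all real $y$, and singular at $y=0$. Its determinant is a nonzero polynomial, so after reducing $\eta$ it is positive definite for $0<|y|\le\eta$. The entries of $P(0,y)^{-1}$ are rational functions of $y$, and at least one has a pole at $0$ because $P(0,0)$ is singular. Let $k$ be the highest order of these poles. Then

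$$W(y)=y^kP(0,y)^{-1}$$

extends to a smooth matrix function on $[-\eta,\eta]$ that is nowhere the zero matrix. The norm $\|E^*W(y)E\|$ is thus positive and Lipschitz on the compact set $R$, and hence so is

$$g(s,y)=\|E^*W(y)E\|^{1/k}.$$

For $y\ne0$ we have

$$\lambda_{\min}\big(E^{-1}P(0,y)E^{-*}\big)=\frac1{\|E^*P(0,y)^{-1}E\|}=\frac{|y|^k}{g(s,y)^k}.$$

The two outer expressions also agree at $y=0$, where both vanish. Substituting into (4.2) gives the result. □

## 5. Quadratic convergence

By Lemma 4.1, the cross-section at a small distance $s$ to the left of the origin contains an interval with endpoints of order $s^{1/k}$. Their leading terms cancel, leaving a midpoint of order at most $s^{2/k}$. At that height the pseudospectrum reaches to within $O(s^2)$ of the imaginary axis.

**THEOREM 5.1 (quadratic convergence).** For every matrix $A$ and every $\epsilon>0$, the criss-cross iterates converge to $\alpha_\epsilon$, and there is a constant $M$, depending on $A$ and $\epsilon$, such that

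$$0\le\alpha_\epsilon-x^{r+1}\le M(\alpha_\epsilon-x^r)^2\quad\text{for all } r.$$

*Proof.* Assume (4.1), and take $k$, $\eta$ and $g$ from Lemma 4.1. Choose positive constants $b$, $B$ and $L$ such that $b\le g\le B$ on $R$ and $L$ is a Lipschitz constant for $g$. Put $M=(LB/b)^k$ and $s=-x^r$.

If $s=0$, then $x^{r+1}=0$ and the inequality holds, so suppose $s>0$. By Theorem 3.2, for all large $r$ the numbers $s$, $Bs^{1/k}$ and $Ms^2$ are less than $\eta$. Lemma 4.1 then gives

$$h(-s,0)<0<h(-s,\pm\eta).$$

So the vertical search finds an interval $(l,u)$ with $-\eta<l<0<u<\eta$. Its endpoints are zeros of $h(-s,\cdot)$, and hence

$$u=s^{1/k}g(s,u),\qquad l=-s^{1/k}g(s,l).$$

In particular $u-l\le2Bs^{1/k}$, and the midpoint $\bar y=(l+u)/2$ satisfies

$$|\bar y|=\tfrac12s^{1/k}\,|g(s,u)-g(s,l)|\le LBs^{2/k}=b\,(Ms^2)^{1/k}\le(Ms^2)^{1/k}g(Ms^2,\bar y).$$

By Lemma 4.1 again, $h(-Ms^2,\bar y)\le0$. Now (3.1) gives $x^{r+1}\ge-Ms^2$, which is the required inequality for all large $r$. Enlarging $M$ covers the finitely many remaining iterations. □

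Theorems 3.2 and 5.1 contain Theorems 3.2 and 5.2 of Burke, Lewis & Overton (2003a), and prove the conjecture at the end of their Section 5.

## References

BENNER, P. & MITCHELL, T. (2019) Extended and improved criss-cross algorithms for computing the spectral value set abscissa and radius. arXiv:1712.10067.

BOYD, S. & BALAKRISHNAN, V. (1990) A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm. *Systems Control Lett.*, **15**, 1–7.

BURKE, J. V., LEWIS, A. S. & OVERTON, M. L. (2003a) Robust stability and a criss-cross algorithm for pseudospectra. *IMA J. Numer. Anal.*, **23**, 359–375.

BURKE, J. V., LEWIS, A. S. & OVERTON, M. L. (2003b) Optimization and pseudospectra, with applications to robust stability. *SIAM J. Matrix Anal. Appl.*, **25**, 80–104.

FINSLER, P. (1937) Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. *Comment. Math. Helv.*, **9**, 188–192.

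GUGLIELMI, N. & OVERTON, M. L. (2011) Fast algorithms for the approximation of the pseudospectral abscissa and pseudospectral radius of a matrix. *SIAM J. Matrix Anal. Appl.*, **32**, 1166–1192.

GÜRBÜZBALABAN, M. & OVERTON, M. L. (2012) Some regularity results for the pseudospectral abscissa and pseudospectral radius of a matrix. *SIAM J. Optim.*, **22**, 281–285.

MEHRMANN, V. & MENGI, E. (2024) Minimization of the pseudospectral abscissa of a quadratic matrix polynomial. arXiv:2409.04297.

MENGI, E. & OVERTON, M. L. (2005) Algorithms for the computation of the pseudospectral radius and the numerical radius of a matrix. *IMA J. Numer. Anal.*, **25**, 648–669.

MITCHELL, T. & OVERTON, M. L. (2021) On properties of univariate max functions at local maximizers. arXiv:2108.07754.

RUDIN, W. (1987) *Real and Complex Analysis*, 3rd edn. New York: McGraw-Hill.

TREFETHEN, L. N. & EMBREE, M. (2005) *Spectra and Pseudospectra*. Princeton, NJ: Princeton University Press.
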